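\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathcal R}
\newcommand{\LF}{\mathcal L^2_{\mathcal F}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}


\begin{document}
\title{Optimal Linear $H_-/H_\infty$ Fault Detection Filtering for Stable Linear It\^o Systems with an Adaptive Threshold or an Invertible Fault Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract-} This paper determines the best infinite-horizon trade-off between disturbance attenuation and fault sensitivity that a quadratic functional of the output can reach. The plant is a mean square stable linear It\^o system of order $n$ with unmeasured state-, disturbance- and fault-dependent noise. Firstly, three linear matrix inequalities (LMIs) are shown to be necessary and sufficient for given levels to be strictly achievable. When they hold, a linear filter of order at most $2n-1$ with an adaptive threshold achieves the levels. If the fault channel is invertible, the usual constant threshold suffices. Secondly, the order is shown to be sharp: for every $n$, filters of order $2n-2$ can lose an arbitrarily large factor. Thirdly, for stable Lipschitz affine nonlinear systems whose linearized fault channel is invertible, the same LMIs give the best small-signal ratio among stable filters of linear growth that are differentiable at the origin. Finally, an example shows that the problem with a constant threshold and a non-invertible fault channel has no exact solution by finitely many LMIs.

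\section{Introduction}

A fault detection filter (FDF) turns the measurements of a plant into a residual, and an alarm is raised when the residual is large. A useful residual has a small gain $\gamma$ from the disturbance and a large minimum gain $\delta$ from the fault. Since scaling changes both gains by the same factor, the design problem is to maximize $\delta/\gamma$. For deterministic linear systems, the answer is known as the unified solution \cite{Ding2000,Dingbook,LiZhou,LiuZhou}. Under standard rank conditions, an observer of the plant's order is optimal among linear filters. It is obtained from one Riccati equation and does not depend on how the fault enters.

For systems with multiplicative noise, the $H_\infty$ norm and the $H_-$ index of a given system were studied in \cite{HP} and \cite{LiZhangLiu}, respectively. In \cite{LiKarimi}, a sensitivity/robustness ratio was maximized for discrete-time systems on a finite horizon by operator methods and matrix recursions. The infinite-horizon It\^o problem was posed by Zhang, Deng, Zhang and Chen \cite{ZDZC}. They used a Luenberger-type observer, gave sufficient conditions in terms of Hamilton--Jacobi inequalities, Riccati inequalities and LMIs, and left the Pareto optimal pair $(\gamma,\delta)$ as an open question. To our knowledge, this question has remained open even for linear plants. The obstacle is that the two specifications need different Lyapunov functions, so the design conditions are bilinear. A common Lyapunov function removes the bilinearity but is conservative. Expanding the filter in a fixed basis, as is done for dynamic multipliers \cite{SV}, is exact only in the limit of infinite order.

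We compare two copies of the plant that produce the same output, one driven by the disturbance and one by the fault. For mean square stable plants, this gives the following results.

$\bullet$ Three LMIs decide whether any bounded quadratic functional of the output strictly achieves the levels $(\gamma,\delta)$. The competitors include all bounded linear filters, even time-varying, infinite-dimensional and noncausal ones. From a solution we build a filter of order at most $2n-1$, which generates a residual and an adaptive threshold. For an invertible fault channel the threshold can be taken constant, so the Pareto front asked for in \cite{ZDZC}, over linear filters, is given by one semidefinite program (Theorems \ref{th-sep} and \ref{th-main}). A second program gives the smallest fault that a quadratic functional can detect in expectation while the disturbance acts (Theorem \ref{th-size}).

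$\bullet$ Both structural features of the unified solution fail. There are plants on which every filter of order $2n-2$, and hence every observer of order $n\ge2$, loses an arbitrarily large factor. A residual generator chosen independently of the fault channel can also lose an arbitrarily large factor (Theorem \ref{th-order} and Corollary \ref{cor-uni}).

$\bullet$ For stable Lipschitz affine nonlinear plants, the best small-signal ratio over regular nonlinear filters equals the best ratio of linear residual generators for the linearized plant (Theorem \ref{th-nl}).

$\bullet$ With a constant threshold and no invertibility assumption, the optimal ratio is not a semialgebraic function of the plant data. Thus no finite system of LMIs or algebraic Riccati inequalities characterizes it (Example \ref{ex}).

The proofs use storage functions \cite{Willems} and the elimination technique of $H_\infty$ synthesis with its rank condition \cite{GA,IS,HP}. They also split a sum of storage functions by a neutral supply rate, an idea developed for deterministic interconnections in \cite{JN}. In our setting the supply rate is dynamic and its dynamics are unknown. Adaptive thresholds are classical \cite{Dingbook}, and quadratic detectors were designed by convex optimization for finite samples in \cite{Cao}.

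Section 2 states the problem. Section 3 proves the LMI conditions, and Section 4 proves the sharpness of the order. Section 5 treats nonlinear systems, Section 6 contains the example, and Section 7 concludes.

The following notation is used. $\R^+:=[0,\infty)$; $M'$: the transpose; $|\cdot|$: the Euclidean norm; $w$: a scalar standard Wiener process; $\LF$: the space of processes that are progressively measurable for the augmented filtration of $w$ and satisfy $\|u\|^2:=E\int_0^\infty|u|^2dt<\infty$; $L^2$: its subspace of nonrandom functions, with inner product $\langle\cdot,\cdot\rangle$; $\|Q\|_\infty$: the $H_\infty$ norm. Elements of $L^2$ are identified with their Laplace transforms.

\section{Preliminaries}

The plant is the linear It\^o system
\begin{equation}\label{plant}
\begin{cases}
dx=(A_0x+B_0v+C_0f)\,dt+(A_1x+B_1v+C_1f)\,dw,\quad x(0)=0,\\
y=A_2x+B_2v+C_2f,
\end{cases}
\end{equation}
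with state $x\in\R^n$, $n\ge1$, output $y\in\R^{n_y}$, disturbance $v\in\LF$ and fault $f\in\LF$ of dimension $n_f$. Only $y$ is measured.

\begin{assumption}\label{as1}
System (\ref{plant}) is exponentially stable in mean square: there are $C,a>0$ such that $E|x(t)|^2\le Ce^{-at}|x(0)|^2$ for zero inputs and every initial state.
\end{assumption}

This assumption stands throughout. It implies $\|x\|\le C(|x(0)|+\|v\|+\|f\|)$ for some $C$ \cite{HP}. A \emph{filter of order $k$} is a system
\begin{equation}\label{filter}
d\hat x=(\hat A\hat x+\hat By)\,dt,\qquad r=\hat C\hat x+\hat Dy,\qquad r_0=\hat C_0\hat x+\hat D_0y,
\end{equation}
with $\hat x\in\R^k$, $\hat x(0)=0$ and $\hat A$ Hurwitz. Here $r$ is the residual, and $r_0$ drives the adaptive threshold. The filter is \emph{standard} if $r_0=0$. The linear FDF of \cite{ZDZC} is a standard filter of order $n$. To a filter we attach the functional
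\begin{equation}\label{J}
J(y)=\int_0^\infty\big(|r|^2-|r_0|^2\big)\,dt .
\end{equation}

\subsection{Definitions and lemmas}

\begin{definition}
A quadratic detector is a functional $J(y)=\langle y,Wy\rangle$, where $W$ is a nonrandom bounded self-adjoint operator on $L^2$. It achieves the levels $\gamma>0$, $\delta>0$ if
\begin{equation}\label{levels}
EJ(y)\le\gamma^2\|v\|^2\ \text{ whenever }f=0,\qquad
EJ(y)\ge\delta^2\|f\|^2\ \text{ whenever }v=0 .
\end{equation}
It achieves them strictly if it achieves some levels $\gamma_1<\gamma$, $\delta_1>\delta$.
\end{definition}

For a standard filter, (\ref{levels}) is the mixed $H_-/H_\infty$ requirement of \cite{ZDZC}. Every bounded linear map $Q:y\mapsto r$ gives a quadratic detector with $W=Q^*Q$. Let $\rho_*$ be the supremum of $\delta/\gamma$ over all quadratic detectors, and let $\rho_k$ be the supremum over standard filters of order at most $k$, with $\sup\emptyset=0$. Then
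\[
\rho_0\le\rho_1\le\cdots\le\rho_\infty:=\sup_k\rho_k\le\rho_* .
\]

\begin{definition}
The fault channel is invertible if every $y\in L^2$ is the output of (\ref{plant}) for $v=0$ and some $f\in\LF$.
\end{definition}

\begin{remark}
The feedback $f=C_2^{-1}(y-A_2x)$ shows that the fault channel is invertible if $C_2$ is nonsingular and the pair $(A_0-C_0C_2^{-1}A_2,\ A_1-C_1C_2^{-1}A_2)$ is exponentially stable in mean square.

When $n_f=n_y$, invertibility is necessary for the method of \cite{ZDZC}. Indeed, a nonnegative Lyapunov function gives $E\int_0^T|r|^2dt\ge\delta^2E\int_0^T|f|^2dt$ for every $T$. Letting $T\to0$ shows that $C_2$ is nonsingular. Letting $T\to\infty$ shows that the above feedback belongs to $\LF$.
\end{remark}

\begin{lemma}\cite{GA,IS}\label{lem-proj}
Let $\Omega$ be symmetric. There is a matrix $\Theta$ with $\Omega+M'\Theta N+N'\Theta'M<0$ if and only if $\Omega$ is negative definite on $\ker M$ and on $\ker N$. If $\Omega$ is negative definite on $\ker N$, then $\Omega-\tau N'N<0$ for all large $\tau$.
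\end{lemma}

\begin{lemma}\label{lem-spec}
Suppose that a filter of order $k$ satisfies $J(y)\ge c\|y\|^2$ on $L^2$ for some $c>0$. Then $J(y)=\|Qy\|^2$ on $L^2$, where $Q$ is a square transfer matrix of order at most $k$, and both $Q$ and $Q^{-1}$ are stable and proper.
\end{lemma}
\textbf{Proof}: The functional $J$ is the form of a Fourier multiplier $\Psi^*M\Psi$, where $M=M'$ and $\Psi$ is obtained by stacking $(i\omega I-\hat A)^{-1}\hat B$ and $I$. Translates of elements of $L^2$ are dense among the square integrable functions on $\R$, so $\Psi^*M\Psi\ge cI$ at all frequencies. Spectral factorization \cite[Section 13.4]{ZDG} gives a factor $Q$ with the same pair $(\hat A,\hat B)$. $\square$

The next lemma is needed only in Sections 4 and 6. It makes (\ref{levels}) deterministic for the plants used there. For $h\in L^2$ and scalar $g\in\LF$, write $(h\star g)(t)=\int_0^th(t-s)g(s)\,dw(s)$. By It\^o's isometry, $\|h\star g\|=\|h\|\,\|g\|$.

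\begin{lemma}\label{lem-det}
Let $z=Gu+h\star\ell'u$, where $G$ is a stable proper transfer matrix, $h\in L^2$, and $\ell\ne0$ is a vector. For a symmetric matrix $\Sigma$, a real $\lambda$ and $(\varphi,\xi)\in L^2\times\R$, set
\[
q_0=\langle G\varphi+\xi h,\Sigma(G\varphi+\xi h)\rangle-\lambda\|\varphi\|^2,\qquad q_1=\|\ell'\varphi\|^2-\xi^2 .
\]
Then $E\langle z,\Sigma z\rangle\ge\lambda\|u\|^2$ for all $u\in\LF$ if and only if $q_0\ge0$ whenever $q_1=0$.
\end{lemma}
\textbf{Proof}: For necessity, let $q_1(\varphi,\xi)=0$. If $\xi=0$, take $u=\varphi$. Otherwise normalize $\xi=1$, and set $u_0=\varphi$, $u_{j+1}=\varphi\star\ell'u_j$. Then $u_j$ lies in the $j$th Wiener chaos, $\|u_j\|=\|\varphi\|$ and $\|\ell'u_j\|=1$. The input $u=u_0+\dots+u_N$ produces
\[
z=G\varphi+\sum_{j<N}(G\varphi+h)\star\ell'u_j+h\star\ell'u_N .
\]
By orthogonality, $E\langle z,\Sigma z\rangle-\lambda\|u\|^2=Nq_0(\varphi,1)+O(1)$. Hence $q_0(\varphi,1)\ge0$.

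For sufficiency, recall that the joint range of two real quadratic forms is a convex cone \cite{Dines}. The range of $(q_0,q_1)$ misses the ray $\{(a,0):a<0\}$, and $q_1$ takes both signs. Separation therefore gives a real $p$ with $q_0+pq_1\ge0$ everywhere. By martingale representation,
\[
u(t)=\bar u(t)+\int_0^t\varphi_s(t-s)\,dw(s),
\]
where $\bar u=Eu$ and $s\mapsto\varphi_s$ is an adapted $L^2$-valued process. The process $z$ has the same representation with $G\bar u$ and $G\varphi_s+h\,\ell'u(s)$ in place of $\bar u$ and $\varphi_s$. By It\^o's isometry, the quantity
\[
q_i(\bar u,0)+E\int_0^\infty q_i(\varphi_s,\ell'u(s))\,ds
\]
equals $E\langle z,\Sigma z\rangle-\lambda\|u\|^2$ for $i=0$ and equals zero for $i=1$. The claim follows. $\square$

\subsection{Residual evaluation}

An alarm is raised when $J(y)>J_{th}$. For the filter (\ref{filter}), this reads
\[
\int_0^\infty|r|^2dt>J_{th}+\int_0^\infty|r_0|^2dt .
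\]
Thus the threshold is constant for a standard filter and adaptive in general. We normalize the disturbance to $\|v\|\le1$ and, in the manner of \cite{ZDZC}, set the threshold in expectation:
\[
J_{th}=\sup\{EJ(y):\|v\|\le1,\ f=0\}.
\]
We say that $J$ \emph{detects faults of size $\beta>0$} if
\begin{equation}\label{detect}
\inf\{EJ(y):\|v\|\le1,\ \|f\|\ge\beta\}>J_{th}.
\end{equation}
Let $\beta_*$ be the infimum of such $\beta$ over all quadratic detectors. By the triangle inequality, a standard filter with levels $(\gamma,\delta)$ detects faults of every size above $2\gamma/\delta$. Hence $\beta_*\le2/\rho_\infty$.

\section{FDF for Linear Stochastic Systems}

We first treat two arbitrary channels with outputs of the same dimension:
\begin{equation}\label{chan}
dx_i=\cA_i\zeta_i\,dt+\cB_i\zeta_i\,dw,\qquad y_i=\cC_i\zeta_i,\qquad
\zeta_i=\begin{bmatrix}x_i\\u_i\end{bmatrix},\quad i=1,2 .
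\end{equation}
Here $x_i\in\R^{n_i}$, $n_i\ge1$, and both channels are exponentially stable in mean square. Let $S_1,S_2$ be symmetric matrices, and put $\sigma_1=1$, $\sigma_2=-1$. A quadratic detector \emph{separates} the channels if there is an $\eps>0$ such that, for zero initial states,
\begin{equation}\label{sep}
\sigma_iEJ(y_i)\le E\int_0^\infty\zeta_i'S_i\zeta_i\,dt-\eps\|u_i\|^2
\qquad\text{for all }u_i\in\LF,\ i=1,2 .
\end{equation}

Let $\cA,\cB,\cC,S$ be the block diagonal matrices formed from the two channels. Let $K$ be the matrix that maps $\zeta=(\zeta_1,\zeta_2)$ to $\chi=(x_1,x_2)$. Let the columns of $N_0$ and $N_1$ be bases of $\ker\cC$ and $\ker[\,\cC_1\ \ {-\cC_2}\,]$, respectively. These are the subspaces $y_1=y_2=0$ and $y_1=y_2$. With
\[
\Gamma(X,P)=K'X\cA+\cA'XK+\cB'P\cB-S ,
\]
consider the following LMIs in the symmetric unknowns $P=\diag(P_1,P_2)$ and $U$, both of size $n_1+n_2$:
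\begin{align}
N_0'\,\Gamma(P,P)\,N_0&<0,\label{L1}\\
N_1'\,\Gamma(U,P)\,N_1&<0,\label{L2}\\
P-U&\ge0.\label{L3}
\end{align}
No sign condition is imposed on $P$ or $U$.

\begin{theorem}\label{th-sep}
For the stable channels (\ref{chan}), the following are equivalent.
\begin{itemize}
\item[(a)] Some quadratic detector separates the channels.
\item[(b)] The LMIs (\ref{L1})--(\ref{L3}) are feasible.
\item[(c)] Some filter of order at most $n_1+n_2-1$ separates the channels.
\end{itemize}
Moreover, a filter of order at most $k$ separates the channels if and only if (\ref{L1})--(\ref{L3}) have a solution with $\rank(P-U)\le k$.
\end{theorem}

\textbf{Proof}: Clearly (c) implies (a). Steps 1--3 prove that (a) implies (b), and Steps 4--6 prove that (b) implies (c). The rank statement is obtained in Steps 3 and 5.

\emph{Step 1: Reduction to a time-invariant detector.} Let $W$ satisfy (\ref{sep}), and extend it by zero to an operator on $L^2(\R)$. Let $D_\tau$ be the delay by $\tau$. An input is a functional of $w$. For $\tau\ge0$, its \emph{delayed copy} is obtained by evaluating this functional at $w(\tau+\cdot)-w(\tau)$ and applying $D_\tau$. The resulting trajectory has the law of $D_\tau\zeta_i$. Hence $D_\tau^*WD_\tau$ satisfies (\ref{sep}) with the same $\eps$, and so does
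\[
W_T=\frac1T\int_0^TD_\tau^*WD_\tau\,d\tau .
\]
Let $\Pi$ be a weak operator limit of $W_T$ along a sequence $T\to\infty$. It satisfies (\ref{sep}) by dominated convergence. It commutes with translations, because $\|D_h^*W_TD_h-W_T\|\le2|h|\,\|W\|/T$. If $J$ comes from a filter, we take for $\Pi$ the operator of that filter running on the whole line.

\emph{Step 2: Storage functions.} For an initial state $\xi$, a past output $\eta\in L^2(-\infty,0)$ and $u_i\in\LF$, define
\[
I_i(\xi,\eta,u_i)=E\Big[\sigma_i\langle\eta+y_i,\Pi(\eta+y_i)\rangle-\int_0^\infty\zeta_i'(S_i-\eps I)\zeta_i\,dt\Big],
\]
where $\eta$ and $y_i$ are extended by zero. By stability, $I_i$ is a bounded quadratic form. After decreasing $\eps$, (\ref{sep}) gives $I_i(0,0,u_i)\le-\eps\|u_i\|^2$. Therefore
\[
V_i(\xi,\eta)=\max_{u_i}I_i(\xi,\eta,u_i)
\]
is a bounded quadratic form, and the maximizer is a bounded linear function of $(\xi,\eta)$. Define $P_i$ by $V_i(\xi,0)=\xi'P_i\xi$. The choice $u_i=0$ shows that
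\begin{equation}\label{past}
V_i(0,\eta)\ge\sigma_i\langle\eta,\Pi\eta\rangle .
\end{equation}

Fix a vector $\zeta_i=(\xi,u)$. Start at $\xi$ and apply the constant input $u$ on $[0,h]$. Let $\eta_h(t)=(\eta+y_i)(t+h)$, $t<0$, be the new past. After time $h$, use the delayed copy of the maximizer for $(x_i(h),\eta_h)$. This input is defined first for finitely valued $\mathcal F_h$-measurable data and then by continuity in mean square. Since $\Pi$ commutes with translations,
\begin{equation}\label{dp}
V_i(\xi,\eta)\ge EV_i(x_i(h),\eta_h)-h\,\zeta_i'(S_i-\eps I)\zeta_i+o(h).
\end{equation}
Let $\eta^h$ be the nonrandom past obtained in the same way with the constant output $\cC_i\zeta_i$ on $[0,h]$. The moment equations give
\[
Ex_i(h)=\xi+h\cA_i\zeta_i+o(h),\qquad
\operatorname{Cov}x_i(h)=h\,\cB_i\zeta_i\zeta_i'\cB_i'+o(h),
\]
\[
\|E\eta_h-\eta^h\|=O(h^{3/2}),\qquad
E\int_{-\infty}^0|\eta_h-E\eta_h|^2dt=O(h^2).
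\]
The expectation of a quadratic form is its value at the mean plus its expected value at the fluctuation. In the latter part, the terms containing $\eta_h-E\eta_h$ are $O(h^{3/2})$. Thus (\ref{dp}) becomes
\begin{equation}\label{step}
V_i(\xi,\eta)\ge V_i(\xi+h\cA_i\zeta_i,\eta^h)
+h\,\zeta_i'(\cB_i'P_i\cB_i-S_i+\eps I)\zeta_i+o(h).
\end{equation}

\emph{Step 3: Elimination of the past.} If $\eta=0$ and $\cC_i\zeta_i=0$, then $\eta^h=0$. Dividing (\ref{step}) by $h$ and letting $h\to0$ gives (\ref{L1}).

Choose $\nu>0$ with $\nu\cC_1'\cC_1\le\frac\eps2I$, and write
\[
V(\chi,\eta):=V_1(x_1,\eta)+V_2(x_2,\eta)+\nu\|\eta\|^2
=\chi'P\chi+2\langle Z\chi,\eta\rangle+\langle\eta,N\eta\rangle .
\]
By (\ref{past}), $N\ge\nu I$. Hence $\min_\eta V(\chi,\eta)=\chi'U\chi$ with $U=P-Z^*N^{-1}Z$, and (\ref{L3}) holds.

Now let $\cC_1\zeta_1=\cC_2\zeta_2$, and let $\eta$ be the minimizer for $\chi=K\zeta$. The two channels have the same $\eta^h$, and $\|\eta^h\|^2=\|\eta\|^2+h|\cC_1\zeta_1|^2$. Adding the two inequalities (\ref{step}) gives
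\[
\chi'U\chi\ge(\chi+h\cA\zeta)'U(\chi+h\cA\zeta)
+h\,\zeta'\big(\cB'P\cB-S+\tfrac\eps2I\big)\zeta+o(h).
\]
This proves (\ref{L2}).

Suppose that $J$ comes from a filter of order $k$. The pasts that steer the filter to $\hat x(0)=0$ form a subspace of codimension at most $k$. For such a past, $\langle\eta,\Pi y\rangle=0$ for every $y$ supported on $\R^+$. Then $V_i(\xi,\eta)=\xi'P_i\xi+\sigma_i\langle\eta,\Pi\eta\rangle$, so $Z^*\eta=0$. It follows that $\rank(P-U)\le k$.

\emph{Step 4: The filter dynamics.} Conversely, let $(P,U)$ solve the LMIs. Write $P-U=YY'$, where $Y$ has $k=\rank(P-U)$ columns and block rows $Y_1,Y_2$. For $\hat x\in\R^k$, put
\[
\hat V_i(x_i,\hat x)=x_i'P_ix_i-2\hat x'Y_i'x_i+\tfrac12|\hat x|^2 .
\]
Since $P$ is block diagonal, $\hat V_1+\hat V_2=\chi'U\chi+|\hat x-Y'\chi|^2$.

Let $\mathcal L_i$ be the infinitesimal generator of channel $i$ followed by the filter $d\hat x=(\hat A\hat x+\hat By_i)dt$. Set $\Omega_i(\zeta_i,\hat x)=\mathcal L_i\hat V_i-\zeta_i'S_i\zeta_i$. On the subspace $\cC_1\zeta_1=\cC_2\zeta_2=:y$, we have
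\begin{equation}\label{sum}
\Omega_1+\Omega_2=\zeta'\Gamma(U,P)\zeta
+2(\hat x-Y'\chi)'(\hat A\hat x+\hat By-Y'\cA\zeta).
\end{equation}
Apply Lemma \ref{lem-proj} on this subspace, with $\Theta=[\hat A\ \hat B]$ and the maps $(\zeta,\hat x)\mapsto\hat x-Y'\chi$ and $(\zeta,\hat x)\mapsto(\hat x,y)$. Where $\hat x=Y'\chi$, the form (\ref{sum}) equals $\zeta'\Gamma(U,P)\zeta$. Where $\hat x=0$ and $y=0$, it equals $\zeta'\Gamma(P,P)\zeta$. Both restrictions are negative definite, by (\ref{L2}) and (\ref{L1}). Hence some $(\hat A,\hat B)$ makes (\ref{sum}) negative definite. Setting $\zeta=0$ gives $\hat A+\hat A'<0$, so $\hat A$ is Hurwitz.

\emph{Step 5: The filter outputs.} By Lemma \ref{lem-proj}, there is a $\tau>0$ such that $\Omega_1+\Omega_2-\tau|\cC_1\zeta_1-\cC_2\zeta_2|^2$ is negative definite in all of $(\zeta,\hat x)$. Now let $y$ be a free variable. Since
\[
|\cC_1\zeta_1-\cC_2\zeta_2|^2\le2|\cC_1\zeta_1-y|^2+2|\cC_2\zeta_2-y|^2,
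\]
the form
\[
\sum_{i=1}^2\Big(\Omega_i(\zeta_i,\hat x)+\eps|\zeta_i|^2-2\tau|\cC_i\zeta_i-y|^2\Big)
\]
is negative definite in $(\zeta,\hat x,y)$ for small $\eps>0$. The $i$th summand is strictly concave in $\zeta_i$. Its maximum over $\zeta_i$ is a quadratic form $m_i(\hat x,y)$, and $m_1+m_2\le0$. Put $q=m_2$. Taking $y=y_i$ in the $i$th summand gives
\begin{equation}\label{diss}
\mathcal L_i\hat V_i+\sigma_iq(\hat x,y_i)\le\zeta_i'S_i\zeta_i-\eps|\zeta_i|^2,\qquad i=1,2 .
\end{equation}
Diagonalize $q$ as $|r|^2-|r_0|^2$, with $r$ and $r_0$ linear in $(\hat x,y)$. This defines a filter of order $k$. Apply It\^o's formula to $\hat V_i$ on $[0,T]$. The states belong to $\LF$, so the terminal term tends to zero along a sequence $T\to\infty$. Thus (\ref{diss}) yields (\ref{sep}).

\emph{Step 6: Reduction of the rank.} Suppose that $P-U>0$. Let $U_{22}$ be the lower right block of $U$, and put $\bar P=\diag(P_1,U_{22})\le P$. Then (\ref{L2}) holds for $(\bar P,U)$. Evaluating it at $\zeta=(0,\zeta_2)$ with $\cC_2\zeta_2=0$ gives the part of (\ref{L1}) that belongs to channel 2, for $\bar P$. The part that belongs to channel 1 is unchanged. By linearity, (\ref{L1}) and (\ref{L2}) hold on the whole segment from $P$ to $\bar P$.

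The matrix $\bar P-U$ has a zero diagonal block, so it is not positive definite. At the first point of the segment where positive definiteness is lost, (\ref{L3}) holds with rank at most $n_1+n_2-1$. Steps 4 and 5 then give (c). $\square$

For the plant (\ref{plant}), take $u_1=v$, $u_2=f$ and
\begin{equation}\label{data}
\begin{aligned}
\cA_1&=[A_0\ B_0],&\cB_1&=[A_1\ B_1],&\cC_1&=[A_2\ B_2],&S_1&=\diag(0,\gamma^2I),\\
\cA_2&=[A_0\ C_0],&\cB_2&=[A_1\ C_1],&\cC_2&=[A_2\ C_2],&S_2&=\diag(0,-\delta^2I).
\end{aligned}
\end{equation}
The LMIs are then jointly linear in $(P_1,P_2,U,\gamma^2,\delta^2)$.

\begin{theorem}\label{th-main}
Let Assumption \ref{as1} hold, and form (\ref{L1})--(\ref{L3}) with the data (\ref{data}).
\begin{itemize}
\item[(i)] A quadratic detector strictly achieves $(\gamma,\delta)$ if and only if the LMIs are feasible. In that case a filter (\ref{filter}) of order at most $2n-1$ does so. The strictly achievable levels are exactly those with $\delta<\rho_*\gamma$, and
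\[
\rho_*^{-2}=\inf\{\gamma^2:\ \text{(\ref{L1})--(\ref{L3}) are feasible with }\delta=1\}.
\]
\item[(ii)] Let the fault channel be invertible. A standard filter of order at most $k$ strictly achieves $(\gamma,\delta)$ if and only if the LMIs have a solution with $\rank(P-U)\le k$. In particular,
\[
\rho_{2n-1}=\rho_\infty=\rho_* .
\]
\end{itemize}
\end{theorem}

\textbf{Proof}: With the data (\ref{data}), condition (\ref{sep}) says that the levels are achieved strictly. Part (i) follows from Theorem \ref{th-sep} and scaling.

For (ii), consider a filter (\ref{filter}) that achieves some levels. Given $y\in L^2$, choose a fault $f$ that produces it. Stability gives $\|y\|\le C\|f\|$, so
\[
J(y)\ge\delta^2\|f\|^2\ge\delta^2C^{-2}\|y\|^2 .
\]
By Lemma \ref{lem-spec}, $J$ is the functional of a standard filter of no larger order. Now apply the rank statement of Theorem \ref{th-sep}. $\square$

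\begin{remark}
The proof is a design procedure. One solves (\ref{L1})--(\ref{L3}), finds $(\hat A,\hat B)$ from the LMI that makes (\ref{sum}) negative definite, and computes $q$ as a Schur complement. The guarantees concern the infinite horizon. On a finite window, (\ref{diss}) gives the same inequalities up to the terminal terms $E\hat V_i$, which need not have a sign.
\end{remark}

The disturbance and the fault may also act together. Keep channel 1 as in (\ref{data}). Let channel 2 be the whole plant, with $u_2=(v,f)$ and $S_2=\diag(0,\kappa^2I,-I)$.

\begin{theorem}\label{th-size}
Under Assumption \ref{as1} and with these data,
\[
\beta_*^2=\inf\{\gamma^2+\kappa^2:\ \text{(\ref{L1})--(\ref{L3}) are feasible}\}.
\]
For every $\beta>\beta_*$, a filter (\ref{filter}) of order at most $2n-1$ detects faults of size $\beta$.
\end{theorem}

\textbf{Proof}: If the LMIs are feasible, the filter of Theorem \ref{th-sep} satisfies $J_{th}\le\gamma^2$ and $EJ\ge\|f\|^2-\kappa^2\|v\|^2$. So (\ref{detect}) holds whenever $\beta^2>\gamma^2+\kappa^2$.

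For the converse we use a convexity argument of the type in \cite{MT}. Let $J$ satisfy (\ref{detect}), and let $b>J_{th}\ge0$ be the infimum there. Let $\mathcal K$ be the closure of the cone of triples $(EJ,\|v\|^2,\|f\|^2)$. Given two inputs, apply the copy of the first delayed by $\tau$ if $w(\tau)>0$, and that of the second otherwise. As $\tau\to0$, the resulting triple tends to the average of the two triples. Thus $\mathcal K$ is convex.

The cone $\mathcal K$ misses the open set $\{t_0<b,\ t_1<1,\ t_2>\beta^2\}$. Separation gives $\lambda_0,\lambda_1,\lambda_2\ge0$, not all zero, such that
\[
\lambda_0EJ+\lambda_1\|v\|^2\ge\lambda_2\|f\|^2\ \text{ for all inputs},\qquad
\lambda_0b+\lambda_1\le\lambda_2\beta^2 .
\]
The second inequality forces $\lambda_2>0$, and we normalize $\lambda_2=1$. For every $\eps>0$, the detector $(1+\eps)\lambda_0J$ satisfies (\ref{sep}) with
\[
\gamma^2=(1+\eps)\lambda_0J_{th}+\eps,\qquad \kappa^2=(1+\eps)\lambda_1+\eps .
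\]
By Theorem \ref{th-sep}, the LMIs are feasible with $\gamma^2+\kappa^2\le(1+\eps)\beta^2+2\eps$. $\square$

\section{Sharpness of the Filter Order}

The next result shows that dropping a single filter state can destroy almost all of the performance.

\begin{theorem}\label{th-order}
For every $n\ge1$ and $\theta>0$, there is a stable plant (\ref{plant}) of order $n$, with scalar $v,f,y$ and an invertible fault channel, such that $0<\rho_*<\infty$ and
\[
\rho_{2n-2}\le\theta\,\rho_{2n-1}=\theta\rho_* .
\]
\end{theorem}

By the proof of Theorem \ref{th-main}(ii), the bound also holds for filters of order $2n-2$ with an adaptive threshold.

\medskip
\textbf{Proof}: Firstly, we construct the plant. Let $L$ be large, and set
\[
\mu_j=L^{2j},\qquad e_j=\frac{\sqrt{2\mu_j}}{s+\mu_j}\quad(1\le j\le n),\qquad d=(s+1)^n .
\]
Then $\|e_j\|=1$ and $\langle g,e_j\rangle=\sqrt{2\mu_j}\,g(\mu_j)$ for $g\in L^2$. Define
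\[
G=\frac{\prod_j(s+\mu_j)}{d},\qquad
Q_0=d\,(1+s/\mu_n)^{1-n}\sum_je_j,\qquad R_0=\frac1{Q_0G}.
\]
The function $\sum_je_j$ has relative degree one and positive real part in the closed right half-plane. Hence $G$, $Q_0$ and their inverses are stable and proper. For $0<\eps<1$, put
\[
\psi=c\sum_j\frac{e_j}{R_0(\mu_j)},\qquad\text{with $c>0$ chosen so that }\|\psi\|^2=1-\eps .
\]
As $\eps\to0$, $c$ tends to a positive limit. Fix $\eps$ so small that $\eps\|R_0\|_\infty^2\le c^2$. Let $\delta_0=\eps/c$, and fix $0<b\le1/\|Q_0\|_\infty$. The plant is
\[
y=bv+(1/d)\star v+G(f+\psi\star f).
\]
The functions $1/d$, $G-1$ and $G\psi$ are strictly proper with denominator $d$. The observer canonical form therefore realizes this plant as (\ref{plant}) with $n$ states, $A_0$ Hurwitz and $A_1=0$. The map $f\mapsto\psi\star f$ has norm $\|\psi\|<1$, so the fault channel is invertible.

Note that $\|g-\psi\|=1$ is equivalent to
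\begin{equation}\label{sphere}
\|g\|^2-2\langle g,\psi\rangle=\eps .
\end{equation}
By Lemma \ref{lem-det}, the best levels of a standard filter $r=Qy$ are
\[
\gamma(Q)=\sup_{\|\varphi\|=1}\|Q(b\varphi+1/d)\|,\qquad
\delta(Q)=\inf\{\|QGg\|:\ g\in L^2\text{ satisfies (\ref{sphere})}\}.
\]

Secondly, we estimate the levels of $Q_0$. Clearly $\gamma(Q_0)\le1+n$. If $g$ satisfies (\ref{sphere}) and $p=Q_0Gg$, then $\langle g,\psi\rangle=c\sum_j\langle p,e_j\rangle$. Thus
\[
\eps\le\|R_0\|_\infty^2\|p\|^2+2nc\|p\| .
\]
If $\|p\|\le\delta_0/(4n)$, the right side is at most $\eps/16+\eps/2$, which is impossible. Therefore
\begin{equation}\label{good}
\rho_*\ge\frac{\delta_0}{4n(n+1)} .
\end{equation}

Next, let $Q$ be any standard filter that achieves levels $(\gamma,\delta)$. For $g\ne0$, there is a real $t$ with $t\langle g,\psi\rangle\le0$ such that $tg$ satisfies (\ref{sphere}). Then $t^2\|g\|^2+2|t\langle g,\psi\rangle|=\eps$ and $\delta\le|t|\,\|QGg\|$. Consequently,
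\begin{equation}\label{two}
\delta\|g\|\le\sqrt\eps\,\|QGg\|,\qquad
2\delta|\langle g,\psi\rangle|\le\eps\|QGg\| .
\end{equation}
By the first inequality and Lemma \ref{lem-spec}, we may assume that $Q$ is scalar with a stable proper inverse. In the second inequality, take
\[
g=\frac{\Lambda_je_j}{QG},\qquad\Lambda_j=\prod_{i\ne j}\frac{s-\mu_i}{s+\mu_i}.
\]
Then $\|QGg\|=1$ and $\langle g,\psi\rangle=c\,\Lambda_j(\mu_j)Q_0(\mu_j)/Q(\mu_j)$. For large $L$, we have $|\Lambda_j(\mu_j)|\ge1/2$, and so $|Q(\mu_j)|\ge(\delta/\delta_0)Q_0(\mu_j)$. Put $F=Q/d$. Averaging over $\pm\varphi$ in the formula for $\gamma(Q)$ gives $\|F\|\le\gamma$. We obtain
\begin{equation}\label{pin}
\sqrt{2\mu_j}\,|F(\mu_j)|\ge2^{1-n}\frac{\delta}{\delta_0},\qquad
\sqrt{2s}\,|F(s)|\le\|F\|\le\gamma\quad(s>0).
\end{equation}
In particular, $\rho_*=\rho_\infty<\infty$.

Finally, suppose that $Q$ has order $m\le2n-2$ and that $\delta/\gamma>\theta\rho_*$. By (\ref{good}) and (\ref{pin}), there is a constant $C$, depending only on $n$ and $\theta$, such that
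\begin{equation}\label{peak}
s^{1/2-n}|Q(s)|\le C\mu_j^{1/2-n}|Q(\mu_j)|,\qquad s\ge1,\quad1\le j\le n .
\end{equation}
Write $Q=a\prod_{i=1}^m(s+z_i)/(s+p_i)$, where all $z_i$ and $p_i$ have positive real parts. Set
\[
\Phi(t)=\sum_i\max(t,\log_L|z_i|)-\sum_i\max(t,\log_L|p_i|).
\]
For $s>0$ and $\operatorname{Re}z\ge0$, we have $\max(s,|z|)\le|s+z|\le2\max(s,|z|)$. Hence $\log_L|Q(L^t)/a|=\Phi(t)+O(1/\log L)$, uniformly in $t$ and $Q$. Taking $s=L^{2j\pm1}$ in (\ref{peak}) gives, for $L$ large in terms of $n$ and $\theta$,
\[
\Phi(2j)-\Phi(2j-1)>n-1,\qquad\Phi(2j+1)-\Phi(2j)<n .
\]
The slope $\Phi'(t)$ is an integer, namely the number of $|z_i|$ below $L^t$ minus the number of $|p_i|$ below $L^t$. It is therefore at least $n$ at some $t_j\in(2j-1,2j)$, and at most $n-1$ at some $t_j'\in(2j,2j+1)$. So at least $n$ of the numbers $\log_L|z_i|$ lie below $t_1$, and at least one more lies in each of the $n-1$ intervals $[t_j',t_{j+1})$. This gives $m\ge2n-1$, a contradiction. $\square$

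\begin{corollary}\label{cor-uni}
For every $\theta>0$, there is a finite family of stable first-order plants, differing only in $(C_0,C_1)$ and each with $0<\rho_*<\infty$, such that every standard filter, of any order, has $\delta/\gamma\le\theta\rho_*$ on at least one of them.
\end{corollary}

\textbf{Proof}: Use the above construction with $n=1$, for $N$ different values of $\mu_1$ and a common $b$. We mark the $j$th plant by a superscript. Take the values so far apart that the Gram matrix of the functions $e_1^{(j)}$ is at most $2I$. The level $\gamma(Q)$ is the same for all these plants. If some $\delta^{(j)}(Q)$ is zero, there is nothing to prove. Otherwise, by (\ref{pin}),
\[
\sum_{j=1}^N\big(\delta^{(j)}(Q)/\delta_0^{(j)}\big)^2
\le\sum_{j=1}^N\langle F,e_1^{(j)}\rangle^2\le2\gamma(Q)^2 .
\]
By (\ref{good}), some $j$ satisfies $\delta^{(j)}(Q)/\gamma(Q)\le8\sqrt{2/N}\,\rho_*^{(j)}$. Take $N$ large. $\square$

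\section{FDF for Affine Nonlinear Systems with Small Signals}

With $u=(v,f)$, the affine systems of \cite{ZDZC} can be written as
\begin{equation}\label{nl}
\begin{cases}
dx=(f_1(x)+g_1(x)u)\,dt+(f_2(x)+g_2(x)u)\,dw,\\
y=l(x)+m(x)u .
\end{cases}
\end{equation}

\begin{assumption}\label{as2}
All coefficients are globally Lipschitz, and $g_1,g_2,m$ are bounded. The functions $f_1,f_2,l$ vanish at the origin and are differentiable there. For $u=0$, the system is exponentially stable in mean square.
\end{assumption}

Call a nonlinear filter $d\hat x=\hat f(\hat x,y)dt$, $r=\hat s(\hat x,y)$, of any finite order, \emph{regular} if it has the following properties. The maps $\hat f,\hat s$ are locally Lipschitz and differentiable at the origin, and $|\hat f|+|\hat s|\le C(|\hat x|+|y|)$. For $u=0$, the augmented system with state $(x,\hat x)$ is exponentially stable in mean square. The filter achieves $(\gamma,\delta)$ \emph{locally} if, for some $\eps>0$, (\ref{levels}) holds with $J=\int_0^\infty|r|^2dt$, zero initial states and all inputs in $\LF$ with $|u(t)|\le\eps$.

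\begin{theorem}\label{th-nl}
Under Assumption \ref{as2}, the linearization of (\ref{nl}) at the origin satisfies Assumption \ref{as1}. The supremum of $\delta/\gamma$ over levels achieved locally by regular filters equals $\rho_\infty$ of the linearization, and hence is at most $\rho_*$. If the linearized fault channel is invertible, this supremum equals $\rho_*$ and is approached by standard linear filters of order at most $2n-1$.
\end{theorem}

\textbf{Proof}: Firstly, we prove the upper bound. Let $\eta$ be the state of the plant, or of the plant augmented by a regular filter. Use the initial state $\eps\xi$ and the input $\eps u$, with $u$ bounded. Then $\eta^\eps=\eta/\eps$ satisfies the linearized state and output equations, up to remainders bounded by
\[
\omega\big(\eps(|\eta^\eps|+|u|)\big)\,(|\eta^\eps|+|u|),
\]
where $\omega$ is bounded and $\omega(0+)=0$. By linear growth, the fourth moments of $\eta^\eps$ are bounded on finite intervals, uniformly in $\eps$. So the remainders tend to zero in mean square. Thus $\eta^\eps$ converges in mean square to the linearized solution, uniformly on finite intervals.

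With $u=0$, the exponential estimate passes to the limit. Hence the linearized plant satisfies Assumption \ref{as1}, and the linearized filter has a Hurwitz matrix. With $\xi=0$ and $u$ vanishing after a fixed time, the exponential estimate makes the tail of $r/\eps$ uniformly small. So $r/\eps$ converges in $\LF$ to the linearized residual. Such inputs are dense in $\LF$. Therefore the linearized filter achieves every pair of levels that the regular filter achieves locally, and $\delta/\gamma\le\rho_\infty$.

Secondly, let $y_{\rm lin}$ be the output of the linearized plant. We claim that
\begin{equation}\label{close}
\|y-y_{\rm lin}\|\le o(1)\|u\|\quad\text{as }\eps\to0,\text{ uniformly over }|u(t)|\le\eps .
\end{equation}
Choose $T$ such that $E|x(T)|^2\le\frac14|x(0)|^2$ for $u=0$. Also $E|x(T)|^4\le C|x(0)|^4$. By H\"older's inequality, there is a $p>2$ with $(E|x(T)|^p)^{1/p}\le\frac34|x(0)|$. For the forced system with $x(0)=0$, put
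\[
X_j=(E|x(jT)|^p)^{1/p},\qquad
U_j=\Big(E\int_{jT}^{(j+1)T}|u|^pdt\Big)^{1/p}.
\]
On each interval, compare $x$ with the unforced solution that starts from $x(jT)$. The Burkholder--Davis--Gundy and Gronwall inequalities give
\[
X_{j+1}\le\tfrac34X_j+CU_j,\qquad
E\int_{jT}^{(j+1)T}|x|^pdt\le C(X_j^p+U_j^p).
\]
Summation yields
\[
E\int_0^\infty|x|^pdt\le CE\int_0^\infty|u|^pdt\le C\eps^{p-2}\|u\|^2 .
\]
The same argument with exponent $2$ gives $\|x\|\le C\|u\|$. For every $\nu>0$, the linearization remainders $e$ in the drift, diffusion and output satisfy
\[
|e|^2\le\nu(|x|^2+|u|^2)+C_\nu(|x|^p+|u|^p).
\]
Hence $\|e\|\le o(1)\|u\|$. Stability of the linearization gives $\|y-y_{\rm lin}\|\le C\|e\|$, which proves (\ref{close}).

A standard linear filter is regular. By (\ref{close}), if it strictly achieves $(\gamma,\delta)$ on the linearization, it achieves these levels locally on (\ref{nl}). This proves the lower bound. The last assertion follows from Theorem \ref{th-main}(ii). $\square$

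\section{Example}

This section shows that invertibility cannot be omitted from Theorem \ref{th-main}(ii). The failure of finite-order optimality resembles a known phenomenon in mixed $H_2/H_\infty$ control \cite{Meg}.

\begin{example}\label{ex}
For $0<c<1$, consider the plant
\[
\begin{cases}
dx_1=(-x_1+x_2)\,dt+\sqrt{2c/(1-c)}\;v_2\,dw,\\
dx_2=-x_2\,dt+2f\,dw,\\
y=x_1+v_1 .
\end{cases}
\]
Then
\begin{equation}\label{values}
\rho_*^2=1-\frac c2,\qquad
\rho_\infty^2=\frac{\sin\alpha-\alpha\cos\alpha}{\pi},
\end{equation}
where $\alpha\in(0,\pi)$ is the unique solution of
\begin{equation}\label{alpha}
\log c=\frac1\pi\int_0^\alpha\log\frac{1+\cos\alpha}{1+\cos\vartheta}\,d\vartheta .
\end{equation}
No standard filter attains $\rho_\infty$, the function $c\mapsto\rho_\infty$ is not semialgebraic, and $\rho_*/\rho_\infty\to\infty$ as $c\to1$.
\end{example}

\textbf{Proof}: By Theorem \ref{th-main}(i), it suffices to consider filters (\ref{filter}) with $\gamma=1$. Let $\Pi(\vartheta)$ be the Fourier multiplier of $J$ at the frequency $\tan(\vartheta/2)$. It is an even continuous function, and $\Pi\ge0$ for a standard filter.

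Put $e=\sqrt2/(s+1)$ and $z=(1-s)/(1+s)$. The substitution $g(s)=e(s)\tilde g(z)$ maps $L^2$ isometrically onto the functions with real coefficients in the Hardy space of the disc, and $\langle g,e\rangle=\tilde g(0)$. By Lemma \ref{lem-det}, the disturbance condition is
\[
J(g)\le\min_\xi\Big(\big\|g-\xi\sqrt{c/(1-c)}\,e\big\|^2+\xi^2\Big)
=\|g\|^2-c\langle g,e\rangle^2,\qquad g\in L^2 .
\]
Equivalently, $\frac1{2\pi}\int_{-\pi}^\pi(1-\Pi)|\tilde g|^2d\vartheta\ge c|\tilde g(0)|^2$. This forces $\Pi\le1$. By Szeg\H{o}'s theorem \cite[Chapter 4]{Hoffman}, the infimum of the left side over $\tilde g(0)=1$ is the geometric mean of $1-\Pi$. The disturbance condition is thus
\begin{equation}\label{szego}
\Pi\le1,\qquad\frac1\pi\int_0^\pi\log(1-\Pi)\,d\vartheta\ge\log c .
\end{equation}
For $v=0$, we have $y=\frac2{(s+1)^2}\star f$. So the best sensitivity level is given by
\[
\delta^2=\frac1\pi\int_0^\pi(1+\cos\vartheta)\,\Pi\,d\vartheta .
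\]

The geometric mean of $1+\cos\vartheta$ is $1/2$. Jensen's inequality and (\ref{szego}) give $1-\delta^2\ge c/2$. Conversely, let $\Pi=1-t/(1+\eps+\cos\vartheta)$, where $t$ is $c$ times the geometric mean of the denominator. This is the multiplier of a first-order filter with an adaptive threshold. It satisfies (\ref{szego}), and $\delta^2\to1-c/2$ as $\eps\to0$. The first formula in (\ref{values}) follows.

The right side of (\ref{alpha}) has derivative $-\alpha\sin\alpha/(\pi(1+\cos\alpha))$ and decreases from $0$ to $-\infty$. Hence $\alpha$ is well defined. For each $\vartheta\in[0,\pi)$, the unique maximizer of
\[
(1+\cos\vartheta)\Pi+(1+\cos\alpha)\log(1-\Pi)
\]
over $0\le\Pi<1$ is
\[
\Pi_\alpha(\vartheta)=\max\Big\{0,\ 1-\frac{1+\cos\alpha}{1+\cos\vartheta}\Big\}.
\]
By (\ref{alpha}), $\Pi_\alpha$ satisfies the integral constraint in (\ref{szego}) with equality. So it is the unique continuous maximizer of $\delta^2$ under (\ref{szego}) and $\Pi\ge0$. Its value is $(\sin\alpha-\alpha\cos\alpha)/\pi$.

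For $0<\alpha'<\alpha$, the function $\Pi_{\alpha'}$ satisfies (\ref{szego}) strictly and is a uniform limit of positive cosine polynomials. By the Fej\'er--Riesz theorem, each of these is $|Q|^2$ for a real polynomial $Q$ in $z$, which is a standard filter. Letting $\alpha'\to\alpha$ proves the second formula in (\ref{values}). The value is not attained, since a nonzero rational multiplier cannot vanish on an interval. As $c\to1$, we have $\alpha\to0$, so $\rho_\infty\to0$ while $\rho_*^2\to1/2$.

Finally, differentiation of (\ref{values}) and (\ref{alpha}) gives
\[
c\,\frac{d\rho_\infty^2}{dc}=-(1+\cos\alpha).
\]
If $\rho_\infty$ were semialgebraic in $c$, so would be $\cos\alpha$ and $\sin\alpha$. Then $\alpha=(\sin\alpha-\pi\rho_\infty^2)/\cos\alpha$ would be semialgebraic in $c$ for $\alpha<\pi/2$. This would make the cosine semialgebraic on an interval, which is false. $\square$

\begin{remark}
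Consider any finite system of equations and inequalities that are polynomial in the plant data, the levels and finitely many unknowns. By the Tarski--Seidenberg theorem, the supremum of $\delta/\gamma$ over its solutions is semialgebraic in the data. Example \ref{ex} therefore excludes an exact characterization of $\rho_\infty$ by such LMIs or algebraic Riccati inequalities, already for second-order plants.
\end{remark}

\section{Conclusion}

For mean square stable linear It\^o systems, the best $H_-/H_\infty$ ratio over all quadratic detectors is given by one semidefinite program. It is approached by filters of order $2n-1$, and this order cannot be lowered in general. The filters use an adaptive threshold, which can be replaced by a constant one when the fault channel is invertible. In that case the same program gives the small-signal optimum of regular filters for the affine nonlinear systems of Assumption \ref{as2}.

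Two cases remain outside these exact results. For a constant threshold and a non-invertible fault channel, which includes plants with fewer faults than outputs, $\rho_*$ is only an upper bound, and Example \ref{ex} rules out a finite algebraic formula covering all non-invertible channels. For nonlinear plants with large signals, Theorem \ref{th-nl} gives an upper bound for regular filters but no matching design.

\end{document}
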